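# Latent Factor Analysis in Short Panels with Dependence of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a panel with a fixed number $T$ of dates supports root-$n$ inference on its factor structure without knowledge of which units are dependent. Let $df=\frac12((T-k)^2-T-k)$ for $k$ factors. We construct a test for the number of factors and a confidence set for systematic risk, with an explicit critical value. Their validity needs no blocks, distances, convergence rate or identification condition. With serially independent or symmetric ARCH-type errors, they attain the root-$n$ rate whenever $df>0$. With stationary errors and unrestricted serial correlation, the model remains globally identified whenever $df>0$, but inference has a second threshold. The root-$n$ rate is attained if $df\ge T$, whereas no valid confidence set shrinks faster than $n^{-1/4}$ if $df\le T-2$.

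**Keywords:** Latent factor analysis, cross-sectional dependence, serial correlation, Ledermann bound, uniform inference, large $n$ and fixed $T$ asymptotics.

## 1 Introduction

An approximate factor model allows idiosyncratic errors to be weakly dependent in an unspecified way (Chamberlain and Rothschild (1983)). When both panel dimensions are large, the number of factors can be determined under such dependence (Bai and Ng (2002), Onatski (2009)). Short panels are attractive in finance because loadings and the number of factors change over time. Their theory, however, asks for much more information about the errors.

Fortin, Gagliardini and Scaillet (2023a), henceforth FGS, free fixed-$T$ factor analysis from Gaussianity and sphericity. Two restrictions remain. The errors must be serially uncorrelated, and the researcher must know a partition of the units into independent blocks. The partition matters at first order. In Proposition 2 of FGS, the likelihood ratio statistic converges to $(q+\kappa)\chi^2(df)$, where $\kappa$ aggregates squared covariances between units. Dependence missed by the partition can therefore push the size arbitrarily close to one. The usual remedies need a known distance between units (Conley (1999)), known groups (Ibragimov and Müller (2010)), or large $T$ (Driscoll and Kraay (1998)).

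Two strands of literature are closest to our problem. The first studies identification. For diagonal error covariances, Bekker and ten Berge (1997) prove generic global identification below the bound of Ledermann (1937), that is, for $df>0$. Bai and Mones (2025) treat a first-order dynamic panel with $T\ge 2(k+1)$.

The second strand studies self-normalization. Ratios of eigenvalue spacings cancel an unknown scale (Onatski (2009); Fortin, Gagliardini and Scaillet (2023b) for fixed $T$). Jeong and Rothenhäusler (2022) estimate a scalar variance inflation from the disagreement among estimators. General dependence changes the shape of the asymptotic variance as well as its scale, so these devices do not suffice here. In linear regression, Pötscher and Preinerstorfer (2018) control size over all stationary Gaussian errors under a rank condition at each frequency. Our condition $\eta>0$ below is an analogue of theirs. The new difficulties are that the factor model is nonlinear and singular, and that the signal has an unknown direction.

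This paper makes three contributions.

(i) We show that unrestricted stationary serial correlation costs nothing for identification. Almost every factor path is globally identified if $df>0$.

(ii) We bound the sampling error in the cross-sectional covariance matrix by a statistic computed from that matrix alone. The bound is valid under any cross-sectional dependence compatible with a central limit theorem, subject to the restrictions stated in Sections 2 and 3. It yields tests and confidence sets that remain valid with weak or unidentified factors. They attain the root-$n$ rate if $df>0$ under the ARCH-type errors that motivate FGS, and if $df\ge T$ under stationarity.

(iii) We show that the second threshold belongs to the problem and not to our method. Under stationarity and $0<df\le T-2$, systematic risk is root-$n$ estimable, yet no valid confidence set shrinks faster than $n^{-1/4}$. Likewise, if $0<df\le T-1$, no valid test reliably detects an additional factor of strength $o(n^{-1/4})$.

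Section 2 introduces the model and the error bound. Section 3 lists the remaining assumptions. Section 4 treats identification, Section 5 inference, and Section 6 impossibility. Section 7 concludes. All proofs are in Appendix A.

## 2 Latent factor model and error bound

We fix $T\ge6$ and observe the $T\times n$ matrix
$$Y=\mu 1_n'+F\beta'+\varepsilon,\qquad \beta'1_n=0,\qquad \tfrac1n\beta'\beta=I_k. \tag{1}$$
The vector $\mu$, the $T\times k$ matrix $F$ and the $n\times k$ matrix $\beta$ are nonrandom. They may change with $n$, as may the law of $\varepsilon$. The matrix $F$ can have any rank. We write
$$m=T-k,\qquad p=\tfrac12m(m+1),\qquad df=df(k)=p-T.$$
Norms are Frobenius norms, also for complex matrices. A prime denotes transposition without conjugation.

The cross-sectional sample covariance matrix decomposes exactly as
$$\hat V_y=\Lambda+R,\qquad \Lambda=(F+W)(F+W)',\qquad R=\tfrac1n\varepsilon M\varepsilon', \tag{2}$$
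where $W=\frac1n\varepsilon\beta$ and $M=I_n-\frac1n1_n1_n'-\frac1n\beta\beta'$. The matrices $\Lambda$ and $R$ are the covariances of the fitted values and the residuals in cross-sectional regressions on the true loadings. Their diagonals give the systematic and idiosyncratic variances at each date. We target $\Lambda$ rather than $FF'$, because the data reveal $F$ and $W$ only through their sum.

**Assumption 1.** *The errors have mean zero and finite fourth moments. Their mixed moments of order at most four, for arbitrary units and dates, satisfy one of the following.*

*Design D: a moment vanishes whenever one of its dates occurs exactly once.*

*Design S: a moment is unchanged when all its dates are increased by one within the sample.*

Design D holds if the rows of $\varepsilon$ are independent, or if changing the sign of any one row preserves the law of $\varepsilon$. It covers GARCH errors with symmetric innovations, common volatility factors, and cross-sectional covariance matrices that change at every date. Design S covers stationary errors with arbitrary heterogeneous autocorrelations and lead-lag effects across units.

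Let $\mathcal V$ be the space of diagonal matrices in Design D, and of symmetric Toeplitz matrices in Design S. In both cases $\dim\mathcal V=T$ and $E[R]\in\mathcal V$. Let $\Pi$ be the orthogonal projection of symmetric matrices onto $\mathcal V^\perp$, and put
$$X=\Pi\hat V_y,\qquad Z=\Pi R,\qquad \sigma_n^2=E\|Z\|^2 .$$
Then $X=\Pi\Lambda+Z$, and our task is to bound $\|Z\|$.

The covariance of $Z$ is unknown, but it is built from simple components (Lemma 3). We call them *shocks* and denote their set by $\mathcal A$.

- In Design D, a shock is a complex multiple of $e_se_t'+e_te_s'$ with $s\ne t$, where the $e_t$ are the unit vectors.
- In Design S, a shock is a complex symmetric matrix with $\Delta_{t,t+h}=z^tv_h$ for $h\ge0$, where $|z|=1$ and $v_0,\dots,v_{T-1}$ are arbitrary. We call $z$ its frequency.

For a real matrix $H$ with $T$ rows, let $P_H$ be the orthogonal projection onto
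$$N(H)=\{A\in\mathcal V^\perp:AH=0\}.$$
This is the space of overidentifying restrictions at $H$. The kernel of $P_H$ consists of the matrices $HA'+AH'+V$ with $V\in\mathcal V$. Projections are extended linearly to complex matrices. The smallest fraction of a shock that remains visible after fitting the factors is
$$\eta(H)=\inf\{\|P_H\Delta\|:\Delta\in\mathcal A,\ \|\Pi\Delta\|=1\}.$$

For $x,u\in\mathcal V^\perp$ with $u\neq0$, define
$$g_u(x)=\inf_{H\in\mathbb R^{T\times T}:\,P_Hu\ne0}\frac{\|x-\Pi(HH')\|}{\|P_Hu\|},\qquad
\ell_u(x)=\mathrm{Leb}\{s\in\mathbb R:g_u(x+su)\le g_u(x)\},$$
and set $\ell_0=\infty$. The length $\ell_u(x)$ measures how far the data can move in direction $u$ without worsening the fit. In a linear model it would be twice the absolute coefficient on $u$ as an added regressor. For a single entry, that coefficient is the leave-one-out residual.

Given a level $\alpha\in(0,1)$ and the constant $\rho$ of Assumption 2 below, our error bound is
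$$\hat b=\frac{T}{\alpha\sqrt{1-\rho^2}}\ \sup_{\Delta\in\mathcal A,\ \|\Pi\Delta\|=1}\ \min\big\{\ell_{\mathrm{Re}\,\Pi\Delta}(X),\ \ell_{\mathrm{Im}\,\Pi\Delta}(X)\big\}. \tag{3}$$
It does not depend on $k$. The confidence set for $\Lambda$ and the estimated number of factors are
$$\mathcal C_k=\{L:\ 0\preceq L\preceq\hat V_y,\ \operatorname{rank}L\le k,\ \|X-\Pi L\|\le\hat b\},\qquad \hat k=\min\{j:\mathcal C_j\ne\emptyset\}.$$
We reject the hypothesis of at most $k$ factors when $\mathcal C_k$ is empty.

## 3 Regularity assumptions

**Assumption 2.** *(a) The vector $(W,Z)\in\mathbb R^{T\times k}\times\mathcal V^\perp$ has a nonsingular covariance matrix $\Omega_n$, and $\Omega_n^{-1/2}(W,Z)\Rightarrow N(0,I)$. (b) The canonical correlations between $W$ and $Z$ are at most a given $\rho<1$.*

**Assumption 3.** *We have $k\ge1$ and $F=H_n\Gamma_n^{1/2}$, where $H_n\to F_0$ and $\Gamma_n=\mathrm{diag}(1,\dots,1,\gamma_n)$. Either $\gamma_n=1$ for all $n$, or $0<\gamma_n\to0$. Moreover, $R=O_p(1)$, $W=o_p(\gamma_n^{1/2})$ and $\sigma_n=o(\gamma_n)$.*

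Assumption 2(a) is our definition of weak cross-sectional dependence. The matrix $\Omega_n$ need not converge after any normalization, and it need not be estimable. For example, Lyapunov's theorem gives (a) if the units form unknown independent groups of bounded size, loadings and eighth moments are bounded, and the eigenvalues of $n\Omega_n$ stay away from zero.

Assumption 2(b) restricts third moments. It holds with $\rho=0$ automatically in Design D. It also holds with $\rho=0$ in Design S if third moments vanish.

Assumption 3 is used for rates and power, and never for validity. The number $\gamma_n$ is the strength of the last factor. In the usual case where $W$ and $\sigma_n$ are of order $n^{-1/2}$, the rate conditions amount to $\sqrt n\gamma_n\to\infty$. This is the detection threshold that FGS obtain with known blocks.

## 4 Identification and a second Ledermann bound

**Proposition 1.** *Let $k\ge1$ and $df>0$. For Lebesgue almost every $F\in\mathbb R^{T\times k}$, the following hold.*

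*(a) In both designs, if $L\succeq0$, $\operatorname{rank}L\le k$ and $L-FF'\in\mathcal V$, then $L=FF'$. Moreover, $\dim N(F)=df$.*

*(b) In Design D, $\eta(F)>0$.*

*(c) In Design S, $\eta(F)>0$ if $df\ge T$.*

*(d) In Design S, if $df\le T-1$, then $P_F$ maps the real shocks of frequency $-1$ onto $N(F)$. If $df\le T-2$, one such shock satisfies $P_F\Delta=0$ and $\Pi\Delta\ne0$, so that $\eta(F)=0$.*

In Design D, the identification statement in (a) is due to Bekker and ten Berge (1997). In Design S, it says that $FF'+V$ determines both $FF'$ and $V$, whatever the stationary covariance $V$. The factors may themselves be stationary: if their path has a density, it avoids the exceptional set with probability one. When $df<0$, the parameters outnumber the moments.

Table 1 compares the two thresholds.

| $T$ | 6 | 12 | 20 | 24 | 60 |
|---|---|---|---|---|---|
| Largest $k$ with $df>0$ | 2 | 7 | 14 | 17 | 49 |
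| Largest $k$ with $df\ge T$ | 1 | 5 | 11 | 14 | 45 |

Table 1: The first row governs identification in both designs and inference in Design D. The second row governs inference in Design S.

## 5 Feasible inference and local power

**Proposition 2.** *Along every sequence of models (1) satisfying Assumptions 1 and 2,*
$$\limsup_{n\to\infty}P(\|Z\|>\hat b)\le\alpha .$$
*Consequently, $\liminf P(\Lambda\in\mathcal C_k\text{ and }\hat k\le k)\ge1-\alpha$.*

Proposition 2 places no restriction on $F$. It covers weak factors, unidentified models and fewer than $k$ factors. These are points where the likelihood ratio statistic has nonstandard limits even for independent Gaussian data (Drton (2009)). One bound serves all values of $k$, so sequential testing needs no size adjustment.

The proof conditions on everything except the largest shock. The data then vary along a line, on which $\ell_u\le t$ holds on a set of length at most $t$. This adapts the idea behind confidence intervals from a single normal observation (Abbott and Rosenblatt (1962)).

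**Proposition 3.** *Let Assumptions 1 and 3 hold, with $df>0$. For almost every $F_0$:*

*(a) If $\gamma_n=1$, any minimizer $\hat L$ of $\|X-\Pi L\|$ over $0\preceq L\preceq\hat V_y$ with $\operatorname{rank}L\le k$ satisfies $\|\hat L-\Lambda\|=O_p(\sigma_n)$.*

*Suppose further that Design D holds, or that Design S holds with $df\ge T$. Then:*

*(b) We have $\hat b=O_p(\sigma_n)$. If $\gamma_n=1$, then $\sup_{L\in\mathcal C_k}\|L-\Lambda\|=O_p(\sigma_n)$.*

*(c) We have $P(\mathcal C_{k-1}=\emptyset)\to1$. Under Assumption 2, $\liminf P(\hat k=k)\ge1-\alpha$.*

The procedure thus adapts to the unknown noise level $\sigma_n$. When $\sigma_n$ is of order $n^{-1/2}$, it gives root-$n$ confidence sets and detects a factor as soon as $\sqrt n\gamma_n\to\infty$. Knowledge of the blocks does not improve these rates.

## 6 Impossibility beyond the second bound

We now consider arbitrary tests and confidence sets, which may use the whole panel $Y$. Call such a procedure *valid* if it has asymptotic level $\alpha$, or asymptotic coverage at least $1-\alpha$, along every sequence of $k$-factor models satisfying Assumptions 1 and 2 with $\rho=0$.

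A *Gaussian benchmark at $F_0$* is a sequence satisfying Assumption 3 whose error vectors are i.i.d. $N(0,V_n)$ across units, with $V_n\in\mathcal V$ and $V_n\to I_T$. Benchmarks satisfy Assumptions 1 and 2, with $\sigma_n$ of order $n^{-1/2}$.

**Proposition 4.** *Let $\alpha<1/2$, and let $\delta_n=o(n^{-1/4})$ be a positive sequence.*

*(a) In Design S, let $0<df\le T-2$. For almost every $F_0\in\mathbb R^{T\times k}$ and every valid confidence set $\mathcal C$ for $\Lambda$, there is a Gaussian benchmark at $F_0$, with $\gamma_n=1$, along which*
$$\liminf P(\operatorname{diam}\mathcal C\ge\delta_n)\ge1-2\alpha .$$

*(b) In Design S, let $0<df\le T-1$. Take almost any $F_0\in\mathbb R^{T\times k}$, any $f\in\mathbb R^T$, and any valid test of at most $k$ factors. There is a Gaussian benchmark with $k+1$ factors at $[F_0:f]$, with $\delta_n\le\gamma_n\to0$, along which the rejection probability has upper limit at most $2\alpha$.*

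*(c) Suppose that Design D is weakened to require only that errors at different dates be uncorrelated. Then the conclusion of (b) holds for every $k$, $F_0$ and $f$, and for every $\delta_n\to0$.*

The failures in (a) and (b) occur when the units are in fact independent and Gaussian. They are the price of guarding against dependence. Part (c) shows that serial uncorrelatedness alone, which suffices when blocks are known, does not suffice when they are not.

For $T=20$, the window length in the application of FGS, stationarity identifies up to 14 factors. Root-$n$ confidence sets for systematic risk exist with up to 11 factors. They do not exist with 12, 13 or 14.

## 7 Concluding remarks

The overidentifying restrictions of a short panel can replace knowledge of its cross-sectional dependence. One restriction is enough in Design D. Under stationarity, $T$ restrictions are enough and $T-2$ are not.

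Two boundary cases in Design S remain open. For confidence sets, we do not settle $df=T-1$. For tests, let $k^*$ be the largest $k$ with $df(k)\ge T$. Root-$n$ detection is possible for factor number $k^*$ and impossible for factor number $k^*+2$, and we do not settle $k^*+1$.

The bound (3) is conservative and involves nonconvex optimization. We establish rates and thresholds, and make no claim about finite-sample power or computing time.

## Appendix A: Proofs

We use the following standard facts on semialgebraic sets (Bochnak, Coste and Roy (1998), van den Dries (1998)).

- Sets and functions defined by polynomial inequalities and real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets admits a semialgebraic selection.
- The members of a semialgebraic family of subsets of $\mathbb R$ consist of a bounded number of points and intervals, whose endpoints are semialgebraic in the parameter.
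- A semialgebraic function of one variable is $C^1$ outside a finite set and grows at most polynomially at infinity.

We also use two facts on complex dimension. The real points of a complex constructible set of dimension $d$ have real dimension at most $d$. A complex algebraic cone of dimension $d$ meets any subspace of codimension $e$ in dimension at least $\max(d-e,0)$, with equality for a generic subspace.

### Proofs of Propositions 1-4

**Proof of Proposition 1.** For a complex symmetric $\Delta$, a full-rank $F\in\mathbb C^{T\times k}$ and $\tau\in\{0,1\}$, consider the condition
$$\dim\ker\begin{pmatrix}\Delta&F\\F'&\tau I_k\end{pmatrix}\ge m. \tag{A.1}$$
For $\tau=1$, it means $\operatorname{rank}(\Delta-FF')\le k$. For $\tau=0$, it means $G'\Delta G=0$, where the columns of $G$ are a basis of $\ker F'$. We take $G$ orthonormal when $F$ is real. Put
$$c_j=j\big(m-\tfrac{j-1}2\big),\qquad\text{so that } c_m=p.$$

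**Lemma 1.** *Let $\Delta$ have rank $r\ge1$, and let $j=\min(\lceil r/2\rceil,m)$. The set of full-rank $F$ satisfying (A.1) has codimension at least $c_j$ in $\mathbb C^{T\times k}$. It is empty if $r>2k$.*

Let $\mathcal U$ be a complex linear space of symmetric matrices. For $j<m$, let $d_j$ be the dimension of $\{\Delta\in\mathcal U:\operatorname{rank}\Delta\le2j\}$, and put $d_m=\dim\mathcal U$. Let $\mathcal E_\tau(\mathcal U)$ be the set of full-rank $F$ satisfying (A.1) for some nonzero $\Delta\in\mathcal U$. Count the dimension of the pairs $(\Delta,F)$ with Lemma 1. For $\tau=0$, only the direction of $\Delta$ matters, which saves one dimension. We obtain
$$\operatorname{codim}\mathcal E_\tau(\mathcal U)\ \ge\ 1-\tau+\min_{1\le j\le\min(k,m)}(c_j-d_j). \tag{A.2}$$

Let $\mathcal V_{\mathbb C}$ be the complexification of $\mathcal V$. For $|z|=1$, let $\mathcal U_z$ be the space of complex symmetric matrices each of whose diagonals $x_t=\Delta_{t,t+h}$ satisfies
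$$x_{t+2}-(1+z)x_{t+1}+zx_t=0 .$$
This space has dimension $2T-1$. It contains the Toeplitz matrices and the shocks of frequency $z$. For $z\ne1$, it is their sum.

**Lemma 2.** *For $j<m$, we have $d_j\le2j$ for $\mathcal V_{\mathbb C}$ in both designs, and $d_j\le4j$ for every $\mathcal U_z$.*

(a) Take $\mathcal U=\mathcal V_{\mathbb C}$. Since $p>T\ge6$, we have $m\ge4$. Hence $c_j\ge j(m/2+1)>2j$ for $1\le j<m$, while $c_m=p>T=d_m$. By (A.2), almost every real $F$ lies outside $\mathcal E_1\cup\mathcal E_0$.

Applying $F\notin\mathcal E_1$ to $\Delta=FF'-L$ gives $L=FF'$. Since $F\notin\mathcal E_0$, the map $V\mapsto G'VG$ is injective on $\mathcal V$. Now $N(F)=\{GAG':A\perp G'\mathcal VG\}$, so $\dim N(F)=p-T$. The same description gives
$$\|P_F\Delta\|=\min_{V\in\mathcal V_{\mathbb C}}\|G'(\Delta-V)G\|. \tag{A.3}$$
The value $p-T$ is the smallest possible dimension of $N(F)$. On the Zariski open set where it is attained, $P_F$ is a continuous rational function of $F$, and $\eta$ is therefore continuous.

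(b) As $df>0$, the rational functions $F\mapsto P_F(e_se_t'+e_te_s')$, $s\ne t$, are not all identically zero. By permuting the dates, none of them is identically zero. Hence all are nonzero almost everywhere.

(c) Let $p\ge2T$, so that $m\ge5$. The inequality $c_j>4j$ is equivalent to $2m>7+j$. We check it for $j\le\min(k,m-1)$. For $m\ge7$, it follows from $j\le m-1$. For $m=6$, the condition $p\ge2T$ forces $k\le4$, and for $m=5$ it forces $k\le2$, so the inequality holds in these cases too. Also $c_m=p>2T-1$.

By (A.2), the real points of $\mathcal E_0(\mathcal U_z)$ have codimension at least two for each $z$. These sets form a semialgebraic family indexed by a circle, so their union is null. For full-rank $F$ outside the union, compactness gives $\eta_0>0$ with
$$\|G'\Delta G\|\ge\eta_0\|\Delta\|\qquad\text{for all }|z|=1,\ \Delta\in\mathcal U_z .$$
For a shock $\Delta$, apply this to $\Delta-V$ in (A.3). We get $\|P_F\Delta\|\ge\eta_0\|\Pi\Delta\|$.

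(d) Let $e=2T-1-p\ge0$, and take a generic subspace $\mathcal U\subset\mathcal U_{-1}$ of codimension $e$. Then $d_m=p=c_m$, and $d_j\le\max(4j-e,0)$ for $j<m$. Put
$$h(j)=4j-e-c_j=\tfrac12(m-j-1)(m-j-2)-2(k-j).$$
This function is convex, and $h(0)=-e\le0$. The last inequality forces $k\ge m-2$. Indeed, otherwise $(m-1)(m-2)\le4(m-3)$, which no real $m$ satisfies. So $j^*=\min(k,m-1)$ equals $m-2$ or $m-1$, and $h(j^*)\le0$. By convexity, $d_j\le c_j$ for all $1\le j\le j^*$.

By (A.2), for almost every real $F$ the map $\Delta\mapsto G'\Delta G$ is injective on $\mathcal U$. As $\dim\mathcal U=p$, it is onto. Taking real parts gives the first claim.

Finally, $\Pi$ maps the real shocks of frequency $-1$ onto a space of dimension $T-1$. If $\dim N(F)=df\le T-2$, then $P_F$ has a nontrivial kernel on that space. ∎

**Proof of Proposition 2.** Put $J=T(T+1)/2$. We use two lemmas.

**Lemma 3.** *Under Assumption 1, $Z=\sum_j\xi_j\Pi\Delta_j$ for at most $J$ nonrandom shocks $\Delta_j$ and orthonormal complex random variables $\xi_j$.*

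**Lemma 4.** *For all $x,u\in\mathcal V^\perp$ with $u\ne0$:*

*(a) $\mathrm{Leb}\{s:\ell_u(x+su)\le t\}\le t$ for every $t\ge0$;*

*(b) $\ell_u(x)\le C_T\,g_u(x)$, where $C_T$ depends only on $T$.*

Part (b) is a counterpart, for parametrized models, of the fact that a polynomial is rarely much smaller than its gradient (Kane (2011)). Taking $H=0$ shows that $g_u(x)\le\|x\|/\|u\|$, so $\hat b$ is finite.

(i) Suppose first that $(W,Z)$ is exactly Gaussian with covariance $\Omega_n$. By Lemma 3, $\sigma_n^2=\sum_j\|\Pi\Delta_j\|^2$. Choose $j$ with $\|\Pi\Delta_j\|^2\ge\sigma_n^2/J$. Let $u_1,u_2$ be the real and imaginary parts of $\sqrt{1-\rho^2}\,\Pi\Delta_j$. Since $\ell_{\lambda u}=\ell_u/\lambda$ for $\lambda>0$, definition (3) gives
$$\hat b\ge c\,\sigma_n\min\{\ell_{u_1}(X),\ell_{u_2}(X)\},\qquad c=\frac{T}{\alpha\sqrt J}. \tag{A.4}$$

Let $u$ be a nonzero one of $u_1,u_2$, viewed as a vector in $\mathcal V^\perp$. For real $a$, Lemma 3 gives $\mathrm{Var}\langle a,Z\rangle\ge|\langle a,\Pi\Delta_j\rangle|^2$. With Assumption 2(b),
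$$\mathrm{Var}(Z\mid W)\succeq(1-\rho^2)\mathrm{Var}(Z)\succeq uu'.$$
We may therefore write $Z=Z_0+\zeta u$, with $\zeta\sim N(0,1)$ independent of $(W,Z_0)$ and $E\|Z_0\|^2+\|u\|^2=\sigma_n^2$.

Condition on $(W,Z_0)$. Then $X=x+\zeta u$ for a fixed $x$. Let $B$ be the set of values of $\zeta$ for which $\|Z\|>c\sigma_n\ell_u(X)$. By Lemma 4(a),
$$\mathrm{Leb}(B\cap[-y,y])\le\frac{\|Z_0\|+y\|u\|}{c\sigma_n}.$$
The standard normal density satisfies $\phi(s)=\int_{|s|}^\infty y\phi(y)\,dy$. Hence
$$P(\zeta\in B\mid W,Z_0)=\int_0^\infty y\phi(y)\,\mathrm{Leb}(B\cap[-y,y])\,dy\le\frac1{c\sigma_n}\Big(\frac{\|Z_0\|}{\sqrt{2\pi}}+\frac{\|u\|}2\Big).$$
By the Cauchy-Schwarz inequality, the expectation of this bound is at most $c^{-1}(\frac1{2\pi}+\frac14)^{1/2}<0.64/c$. Adding over the two directions and using (A.4),
$$P(\|Z\|>\hat b)\le1.28\,\alpha\sqrt{\frac{T+1}{2T}}<\alpha\qquad(T\ge6).$$

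(ii) We now remove Gaussianity. The statistic $\hat b$ is a semialgebraic function of $X$, because $\ell_u$ is the total length of a member of a semialgebraic family of subsets of $\mathbb R$. By (2), the event $\|Z\|>\hat b$ has the form $\Omega_n^{-1/2}(W,Z)\in S_n$. Here $S_n$ is described by a fixed Boolean combination of sign conditions on finitely many polynomials of bounded degree. Only their coefficients depend on $n$.

Any subsequence has a further subsequence along which each polynomial is either identically zero or converges, after positive rescaling, to a nonzero polynomial. Let $S$ be the set described by the limits. Outside the Lebesgue null set where a nonzero limit vanishes, $v_n\to v$ implies $1_{S_n}(v_n)\to1_S(v)$. Apply the extended continuous mapping theorem. The probabilities of $S_n$ under the actual law and under $N(0,I)$ both tend to the $N(0,I)$ probability of $S$. By step (i), this limit is at most $\alpha$.

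Finally, $0\preceq\Lambda\preceq\hat V_y$ and $X-\Pi\Lambda=Z$. So $\|Z\|\le\hat b$ implies $\Lambda\in\mathcal C_k$, and hence $\hat k\le k$. ∎

**Proof of Proposition 3.** Write $F_0=[F_1:f]$, where $f$ is the last column. Almost every $F_0$ has the following properties:

- Proposition 1 holds at $F_0$.
- Proposition 1(a) holds at $F_1$. This is trivial when $k=1$.
- $P_{F_1}(ff')\ne0$. Indeed, $N(F_1)$ contains some $A\ne0$, and $f'Af\ne0$ for almost every $f$.

By Assumption 3, $F+W=\tilde H\Gamma_n^{1/2}$ with $\tilde H\to_pF_0$, and $\hat V_y=O_p(1)$.

We first record a local fact at $F_0$, which holds equally at $F_1$. Consider a bounded sequence of matrices $L\succeq0$ of rank at most $k$ with $\Pi L\to\Pi(F_0F_0')$. By Proposition 1(a) and compactness, $L\to F_0F_0'$. Near $F_0F_0'$, such matrices form a smooth manifold with tangent space $\{F_0A'+AF_0'\}$. This space meets $\mathcal V$ only at zero, since $V\mapsto G'VG$ is injective. Hence, for $L,\tilde L$ on the manifold tending to $F_0F_0'$,
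$$\|L-\tilde L\|=O(\|\Pi(L-\tilde L)\|),\qquad \|P_{F_0}(L-\tilde L)\|=o(\|L-\tilde L\|). \tag{A.5}$$

(a) The matrix $\Lambda$ is feasible, so $\|\Pi(\hat L-\Lambda)\|\le2\|Z\|=O_p(\sigma_n)$. Apply (A.5).

(b) Let $\Delta$ be a shock with $\|\Pi\Delta\|=1$. The real or the imaginary part $u$ of $\Pi\Delta$ satisfies $\|P_{\tilde H}u\|\ge\eta(\tilde H)/\sqrt2$. In the definition of $g_u$, take $H=F+W$ padded with zero columns. This matrix has the same range as $\tilde H$, and $X-\Pi(HH')=Z$. Lemma 4(b) gives
$$\hat b\le\frac{\sqrt2\,T\,C_T}{\alpha\sqrt{1-\rho^2}}\cdot\frac{\|Z\|}{\eta(\tilde H)} .$$
Since $\eta(\tilde H)\to_p\eta(F_0)>0$, we get $\hat b=O_p(\sigma_n)$. Every $L\in\mathcal C_k$ satisfies $\|\Pi(L-\Lambda)\|\le\hat b+\|Z\|$, and (A.5) gives the second claim.

(c) Let $\gamma_n=1$. By (b), all elements of $\mathcal C_{k-1}\subset\mathcal C_k$ approach the rank-$k$ matrix $F_0F_0'$. So $\mathcal C_{k-1}$ is empty with probability tending to one.

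Now let $\gamma_n\to0$. Write $\tilde H=[\tilde H_1:\tilde h]$ and $\Lambda_1=\tilde H_1\tilde H_1'$, so that $\Lambda=\Lambda_1+\gamma_n\tilde h\tilde h'$. Since $\hat b+\|Z\|=o_p(\gamma_n)$, we have, uniformly over $L\in\mathcal C_{k-1}$,
$$\Pi(L-\Lambda_1)=\gamma_n\Pi(ff')+o_p(\gamma_n).$$
By (A.5) at $F_1$, we get $\|L-\Lambda_1\|=O_p(\gamma_n)$, and then $P_{F_1}(L-\Lambda_1)=o_p(\gamma_n)$. Applying $P_{F_1}$ to the display contradicts $P_{F_1}(ff')\neq0$. So $\mathcal C_{k-1}$ is again empty with probability tending to one. The claim on $\hat k$ follows from Proposition 2. ∎

**Proof of Proposition 4.** We may enlarge $\delta_n$ so that $\sqrt n\delta_n\to\infty$. In each part, we choose a real matrix
$$\Delta=\iota ff'+F_0A'+AF_0'+V_1,\qquad V_1\in\mathcal V. \tag{A.6}$$

- For (a), take $\iota=0$ and a shock of frequency $-1$ with $P_{F_0}\Delta=0$ and $\Pi\Delta\ne0$.
- For (b), take $\iota=1$ and a shock of frequency $-1$ with $P_{F_0}\Delta=P_{F_0}(ff')$.
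- For (c), take $\iota=1$, $A=0$ and $\Delta=\Pi(ff')$.

The first two choices exist by Proposition 1(d).

(i) We construct dependent errors. Choose $a_n$ and $t_n\to\infty$ with $\delta_n/a_n\to0$ and $t_na_n=o(n^{-1/4})$. In part (c), replace the last requirement by $t_na_n\to0$. Let $\zeta_n$ be a standard normal variable conditioned on $|\zeta_n|\le t_n$, and put $\theta=a_n\zeta_n$. Given $\theta$, let the error vectors be i.i.d. $N(0,I_T+\theta\Delta)$ across units.

In (a) and (b), a shift by one date changes the sign of $\Delta$. As $\theta$ is symmetric, Design S holds. In (c), errors at different dates are uncorrelated because $E\theta=0$.

We check Assumption 2 for arbitrary $\beta$. Given $\theta$, the matrix $W$ is centered Gaussian and independent of $nR$, which is Wishart with $n-k-1$ degrees of freedom. Thus $W$ and $Z$ are uncorrelated, and
$$Z=\frac{n-k-1}{n}\,a_n\zeta_n\Pi\Delta+n^{-1/2}U_n,$$
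where $U_n$ is conditionally centered. The vector $(\zeta_n,U_n,\sqrt nW)$ converges in law, together with its second moments, to a nonsingular Gaussian vector. The standardized $(W,Z)$ is the image of the standardized version of this vector under a matrix with orthonormal rows. It therefore converges to $N(0,I)$.

(ii) We compare with independent panels. Draw $b_i$ i.i.d. $N(0,I_k)$, independently of the errors, and put $y_i=F_0b_i+\varepsilon_i$. After centering and normalizing the loadings, almost every realization of them gives a $k$-factor model (1). A valid procedure is valid along every sequence of realizations, and hence also on average.

Put $F_\theta=F_0+\theta A$ and $V_\theta=I_T+\theta V_1\in\mathcal V$. By (A.6), given $\theta$ the $y_i$ are i.i.d. centered Gaussian with covariance
$$F_\theta F_\theta'+\iota\theta ff'+V_\theta-\theta^2AA'.$$
Let $Q_\theta$ be the law of the panel when the last term is dropped. The Kullback-Leibler divergence between the two laws is $O(n\theta^4\|A\|^4)$. By Pinsker's inequality, their total variation distance tends to zero uniformly over $|\theta|\le t_na_n$.

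The law $Q_\theta$ arises from i.i.d. $N(0,V_\theta)$ errors and standard normal loadings. The factor matrix is $F_\theta$ if $\iota=0$. It is $[F_\theta:\sqrt\theta f]$ if $\iota=1$ and $\theta>0$.

We can fix these loadings. Their sample covariance is within $n^{-1/4}$ of the identity with probability tending to one. So a one-sided bound on the $Q_{\theta_n}$ probability of an event also holds, up to $o(1)$, for some such realization. Normalize that realization by its lower triangular Cholesky factor $C_n\to I$. Since $\Gamma_n^{1/2}C_n\Gamma_n^{-1/2}\to I$, we obtain a Gaussian benchmark. It has $\gamma_n=1$ if $\iota=0$, and $\gamma_n=\theta_n$ if $\iota=1$ and $\theta_n\ge\delta_n$.

(iii) We prove (b) and (c). Validity and step (ii) give
$$E\big[1\{\theta\ge\delta_n\}\,Q_\theta(\text{reject})\big]\le\alpha+o(1).$$
As $P(\theta\ge\delta_n)\to1/2$, some $\theta_n\in[\delta_n,t_na_n]$ has $Q_{\theta_n}(\text{reject})\le2\alpha+o(1)$. Fixing the loadings gives the benchmark.

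(iv) We prove (a). Define the statistic $\hat r=\sup_{L\in\mathcal C}\|X-\Pi L\|$. When $\Lambda\in\mathcal C$,
$$\|Z\|\le\hat r\le\|Z\|+\operatorname{diam}\mathcal C .$$
Under the errors of step (i), $\|Z\|/a_n\Rightarrow|N(0,1)|\,\|\Pi\Delta\|$. Validity therefore gives $P(\hat r\ge2\delta_n)\ge1-\alpha-o(1)$. By step (ii), the same bound holds under some $Q_{\theta_n}$, and then along a Gaussian benchmark.

Along that benchmark, $\|Z\|=o_p(\delta_n)$ and $P(\Lambda\in\mathcal C)\ge1-\alpha-o(1)$. Hence $P(\operatorname{diam}\mathcal C\ge\delta_n)\ge1-2\alpha-o(1)$. ∎

### Proofs of Lemmas 1-4

**Proof of Lemma 1.** Under (A.1), the bordered matrix has rank at most $T+k-m=2k$, so $r\le2k$.

After a complex congruence, which acts linearly and invertibly on $F$, we may assume $\Delta=\mathrm{diag}(I_r,0)$. Split $F$ into its first $r$ rows $F^{(1)}$ and its remaining rows $F^{(2)}$. Put
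$$K=\ker F^{(2)},\qquad \kappa=\dim K,\qquad s=r-\kappa .$$
Since $F$ has full rank, $F^{(1)}$ is injective on $K$, so $s\ge0$. Moreover, $\dim\ker F^{(2)\prime}=m-s\ge0$.

A kernel vector $(x_1,x_2,y)$ of the bordered matrix is characterized by
$$x_1=-F^{(1)}y,\qquad y\in K,\qquad F^{(2)\prime}x_2=(F^{(1)\prime}F^{(1)}-\tau I_k)y .$$
The last equation is solvable exactly when its right side annihilates $K$. So the dimension of the kernel is $m-s$ plus the nullity of the bilinear form $F^{(1)\prime}F^{(1)}-\tau I_k$ on $K$. Condition (A.1) requires this nullity to be at least $s$. In particular $s\le\kappa$, and therefore $s\le j\le\kappa$.

The matrices $F^{(2)}$ with a kernel of dimension $\kappa$ have codimension $\kappa(m-s)$. Fix one, and let $B$ be the restriction of $F^{(1)}$ to $K$. The map $B\mapsto B'B$ is a submersion at injective $B$. Symmetric matrices of nullity at least $s$ have codimension $s(s+1)/2$. The total codimension is thus at least
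$$\kappa(m-s)+\tfrac12s(s+1)\ \ge\ j(m-s)+\tfrac12s(s+1)=c_j+\tfrac12(j-s)(j-s-1)\ \ge\ c_j .$$
There are finitely many values of $\kappa$, which completes the proof. ∎

**Proof of Lemma 2.** The claim for diagonal matrices is immediate. Let $\mathcal U$ be the complex Toeplitz space, with $\nu=1$, or $\mathcal U_z$, with $\nu=2$. In both cases, $\nu$ consecutive entries of a diagonal are free and determine that diagonal. The corner entry is free. It suffices to find a subspace of $\mathcal U$ of codimension at most $2\nu j$ with no nonzero element of rank at most $2j$.

Let $I=\{T+1,T+2\}$ if $\nu=1$, and $I=\{T,T+1,T+2,T+3\}$ if $\nu=2$. Let $\mathcal B$ be the space of complex symmetric matrices supported on $s+t\in I$. For $\lambda>0$, put $Q_\lambda=\mathrm{diag}(\lambda^{w_t})$ with $w_t=2(t-\frac T2-\frac34)^2$. Then
$$w_s+w_t=(s+t-T-\tfrac32)^2+(t-s)^2 .$$
On each diagonal, the positions with $s+t\in I$ are $\nu$ consecutive positions, or the corner. They have strictly smaller weight than the other positions on that diagonal. Take the basis of $\mathcal U$ dual to these positions. After congruence by $Q_\lambda$ and rescaling, it converges to the coordinate basis of $\mathcal B$ as $\lambda\to0$. Hence $Q_\lambda\mathcal UQ_\lambda\to\mathcal B$.

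In $\mathcal B$, we use a symmetric version of a construction of Roth (1991). On each of the $2\nu$ antidiagonals $s+t=a$, impose
$$\sum_{s\le a/2}s^i\Delta_{s,a-s}=0,\qquad i=0,\dots,j-1 .$$
This defines a subspace $\mathcal B'$ of codimension at most $2\nu j$. By the Vandermonde determinant, a nonzero antidiagonal of an element of $\mathcal B'$ has at least $j+1$ nonzero entries on or above the main diagonal. It therefore has at least $2j+1$ in total. The nonzero entries of the first nonzero antidiagonal form the diagonal of a triangular submatrix. So every nonzero element of $\mathcal B'$ has rank at least $2j+1$.

By compactness, subspaces close to $\mathcal B'$ share this property. For small $\lambda$, the space $Q_\lambda\mathcal UQ_\lambda$ contains such a subspace with the same codimension. Congruence preserves rank, so $\mathcal U$ contains one too. ∎

**Proof of Lemma 3.** In Design D, the entries $R_{st}$ with $s<t$ have mean zero. They are uncorrelated, because two distinct pairs of dates contain a date that occurs exactly once. Take as $\xi_j$ the standardized entries of nonzero variance.

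In Design S, let $x_{t,h}=R_{t,t+h}-E[R_{t,t+h}]$ for $h\ge0$ and $1\le t\le T-h$. These variables span a complex Hilbert space of dimension at most $J$. By stationarity, the map $x_{t,h}\mapsto x_{t+1,h}$, defined for $t+h<T$, preserves inner products. It extends to a unitary operator on that space. Let $\xi_j$ be an orthonormal eigenbasis, with eigenvalues $z_j$. Then
$$x_{t,h}=\sum_jz_j^{t-1}E[x_{1,h}\bar\xi_j]\,\xi_j .$$
Thus $R-E[R]=\sum_j\xi_j\Delta_j$, where $\Delta_j$ is a shock of frequency $z_j$. Apply $\Pi$. ∎

**Proof of Lemma 4.** (a) Put $g(s)=g_u(x+su)$ and $\Phi(a)=\mathrm{Leb}\{g\le a\}$. Then $\ell_u(x+su)=\Phi(g(s))$. The set where this is at most $t$ is the union of the nested sets $\{g\le a\}$ with $\Phi(a)\le t$. It is a countable increasing union of such sets, so its measure is at most $t$.

(b) Define
$$B(x,u)=\{s:\ \|x+su-\Pi(HH')\|\le\|P_Hu\|\text{ for some }H\text{ with }P_Hu\ne0\}.$$
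For $a>g_u(x)$, the set defining $\ell_u(x)$ is contained in $aB(x,au)$. It therefore suffices to bound $\mathrm{Leb}\,B(x,u)$ uniformly in $(x,u)$.

Select a witness $H=H(x,u,s)$ semialgebraically, and put $r(s)=x+su-\Pi(HH')$. Let $r_1,\dots,r_q$ be its coordinates in an orthonormal basis of $\mathcal V^\perp$. Fix $(x,u)$. All but finitely many points of $B(x,u)$ are interior points at which $H$ is $C^1$ in $s$. At such a point, $P_H$ annihilates the derivative of $\Pi(HH')$. With a dot denoting differentiation in $s$, we get $P_H\dot r=P_Hu$, and so
$$\|\dot r\|\ge\|P_Hu\|\ge\|r\|,\qquad \dot r\ne0 .$$
The largest coordinate of $\dot r$ then satisfies $\dot r_i\ne0$ and $|\dot r_i|\ge|r_i|/\sqrt q$. The points where $r_i=0$ and $\dot r_i\neq0$ are isolated, hence finite in number.

Up to a finite set, $B(x,u)$ is therefore covered by the $2q$ sets
$$B_i^\pm(x,u)=\{s:\ r_i\text{ is differentiable and nonzero at }s,\ \ \pm\dot r_i/r_i\ge q^{-1/2}\}.$$
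These form semialgebraic families, so they have a bounded number of components. It remains to bound the lengths of those components.

Suppose that the lengths were unbounded for some $i$ and some sign. For every $y>0$, select $(x,u,s)$ semialgebraically in $y$ so that $[s,s+y]\subset B_i^\pm(x,u)$. The mean value theorem, applied to $\log|r_i|$, gives
$$\Big(\frac{r_i(s+y)}{r_i(s)}\Big)^{\pm1}\ge\exp(y/\sqrt q).$$
The left side is a finite semialgebraic function of $y$, so it grows at most polynomially. This contradiction completes the proof. ∎
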